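# One Trial Point: A Short Proof of Fractional-Bethe Accuracy

Claude

*Autonomous unpublished manuscript*

## Abstract

The Rook optimizer replaces the mean of a Gibbs law over permutations by the maximizer of a fractional Bethe objective. Its accuracy theorem bounds the resulting error to second order for marginals, to third order for their odd parts, and to second order after normalization. The existing argument bounds a third cumulant, expands an inverse map, and confines a solution path by a first-exit argument. We give a self-contained proof with none of these steps. One identity handles the Gibbs mean. One application of Cauchy–Schwarz reduces the Bethe maximizer to the residual of an explicit trial point. Neither map is differentiated. The theorem follows at every score, with the smaller quadratic constant $(2n)^{3/2}$. An optional calculation gives $4n^2$ for the cubic constant, which was previously unspecified.

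## 1. Introduction

The maximizer of a strongly concave function can be located by evaluating the gradient at a good guess. This observation suits the Birkhoff polytope

$$\mathcal B_n=\{B\in\mathbb R^{n\times n}: B\ge0,\ B\mathbf 1=B^\top\mathbf 1=\mathbf 1\},$$

on which the Rook paper [2] compares an intractable Gibbs marginal with a tractable variational one. We take its accuracy theorem [2, Theorem 4] as its main theorem, since that result justifies the substitution and contains the curvature match as its first-order part. The proof in [2] follows the variational optimizer as the score moves away from zero, so it must control the optimizer along the whole path. Yet a good guess is available in closed form, namely the common linearization of the two maps.

We prove a remainder identity for the exact marginal (Section 3) and a residual bound for the variational marginal (Section 4). Together they give all three accuracy estimates, and the same method identifies the unique matching coefficient (Section 5). Appendix A contains the complete proofs, which use only Cauchy–Schwarz and one-variable calculus. Appendices B and C are supplements on which the proof does not depend.

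## 2. Two maps into the Birkhoff polytope

Fix $n\ge2$ and put

$$m=n-1,\qquad a=n/m,\qquad U=\mathbf 1\mathbf 1^\top/n.$$

Matrix norms and inner products are Frobenius, $\circ$ is the entrywise product, and scalar functions act entrywise. Let $\mathcal T_n$ be the space of *tangent* matrices, those with zero row and column sums, and let $\Pi$ be the orthogonal projection onto it. Throughout, $S\in\mathcal T_n$ and $s=\|S\|$. The symbol $O(\cdot)$ refers to $s\to0$, with constants depending only on $n$, and on $\gamma$ where that parameter is free.

Let $P$ be a uniformly random permutation matrix and $X=\langle S,P\rangle$. For $\gamma\in[-1,1]$ the fractional entropy [3] is

$$H_\gamma(B)=-\sum_{ij}B_{ij}\log B_{ij}-\gamma\sum_{ij}(1-B_{ij})\log(1-B_{ij}),$$

with $0\log 0=0$. The exact and variational marginals are

$$M(S)=\frac{\mathbb E[e^XP]}{\mathbb E[e^X]},\qquad R_\gamma(S)\in\arg\max_{B\in\mathcal B_n}\{\langle S,B\rangle+H_\gamma(B)\}.$$

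We drop the subscript at $\gamma_n=-(n-1)/n=-1/a$. A general score $G$ at temperature $\tau$ reduces to $S=\Pi G/\tau$, because $\langle G-\Pi G,B\rangle$ is constant on $\mathcal B_n$.

For $F\in\{M,R\}$ the odd part is $A_F(S)=\frac12\{F(S)-F(-S)\}$. RMS normalization is $N(A)=nA/\|A\|$, with $N(0)=0$.

We use two elementary bounds:

$$\|B-B'\|\le\sqrt{2n}\quad(B,B'\in\mathcal B_n),\qquad |aY_{ij}|\le\|Y\|\quad(Y\in\mathcal T_n).\tag{1}$$

The first holds because $\|B\|^2,\|B'\|^2\le n$ and $\langle B,B'\rangle\ge0$. For the second, write $Y_{ij}=h_i^\top Yh_j$, where $h_i=e_i-\mathbf 1/n$ has squared length $1/a$.

## 3. The exact marginal and its remainder

**Lemma 1 (Gibbs remainder)** *We have $\mathbb E X^2=s^2/m$. With $w=e^X-1-X$,*

$$\boxed{M(S)-U-S/m=\mathbb E\big[w\,(P-M(S))\big].}\tag{2}$$

Leaving $M(S)$ on the right removes the partition function from the calculation. The factor $P-M(S)$ is bounded by (1), and $0\le w\le X^2$ when $|X|\le1$. A second moment under the uniform law therefore controls the remainder.

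## 4. One residual bound for the fractional map

At $B=U+Y/m$ we have $B_{ij}=(1+aY_{ij})/n$ and $1-B_{ij}=(1-aY_{ij}/m)/a$. Up to a constant matrix, $-\nabla H(B)$ is therefore $\psi(Y)$, where

$$\psi(y)=\log(1+ay)+\frac1a\log\Big(1-\frac{ay}{m}\Big),\qquad \psi'(0)=a-\frac1m=1.\tag{3}$$

**Lemma 2 (Residual bound)** *The maximizer $R(S)$ is unique. For every tangent $Y$ with $\|Y\|<1$,*

$$\boxed{\|R(S)-U-Y/m\|\le\frac n2\,\big\|\Pi\big(S-\psi(Y)\big)\big\|.}\tag{4}$$

The right side involves only the score and the trial point. Nothing needs to be known about the position of $R(S)$, not even that its entries are positive. The coefficient $\gamma_n$ plays two roles. It makes $\psi'(0)=1$, so the choice $Y=S$ has a quadratic residual. It also exceeds the Bethe value $-1$ by $1/n$, which supplies strong concavity on the whole polytope.

## 5. Accuracy at every score

**Theorem 3 (Accuracy without a radius)** *There are constants $C_n,C_n'$ depending only on $n$ such that, for every tangent $S$,*

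$$\|M(S)-R(S)\|\le(2n)^{3/2}\|S\|^2,\tag{5}$$

$$\|A_M(S)-A_R(S)\|\le C_n\|S\|^3,\tag{6}$$

$$\|N(A_M(S))-N(A_R(S))\|\le C_n'\|S\|^2.\tag{7}$$

This contains Theorem 4 of [2]. That statement assumes $s\le\mu_n/(2n)$ and has the constant $4n^{3/2}+L_n/(2\mu_n^3)$ in (5), where

$$\mu_n=\frac{2n}3-\frac{2(n-1)}{2n-3},\qquad L_n=4n^2+\frac{4n(n-1)}{(2n-3)^2}.$$

Its hypothesis is empty at $n=2$. For $n\ge3$ we have $\mu_n>0$, so its constant exceeds $4n^{3/2}>(2n)^{3/2}$. It gives no numerical constants for (6) or (7). Appendix B shows that $C_n=4n^2$ and $C_n'=18n^3$ are admissible. Table 1 compares the two arguments.

Table 1: Ingredients of the two proofs.

| Task | Argument in [2] | This paper |
|---|---|---|
| Exact remainder | Third cumulant under tilted laws | Identity (2) |
| Variational remainder | Inverse-map expansion, with curvature and third-derivative bounds on a cube | $Y=S$ in (4) |
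| Keeping the optimizer in the cube | First-exit argument | Not needed |
| Global optimality | Concavity taken as known | Proved within Lemma 2 |
| Odd parts | Third-order expansions of both maps | (2) and (4) again |

The same method recovers Theorem 3 of [2].

**Proposition 4 (The matching coefficient)** *Let $\gamma\in[-1,1]$ and $\lambda=n(n-1+\gamma)/(n-1)$. Exclude the case $(n,\gamma)=(2,-1)$, in which $\lambda=0$. Then $R_\gamma(S)=U+S/\lambda+O(s^2)$. In particular, $R_\gamma$ and $M$ have the same derivative at zero exactly when $\gamma=\gamma_n$.*

## 6. Related work

The coefficient $\gamma_n$, the three accuracy orders, and the cancellation of quadratic terms by parity come from [2], which contains the only earlier proof of the theorem that we know. Chertkov and Yedidia [3] studied the fractional entropy for permanents. Concavity of the Bethe and fractional entropies is due to Vontobel [11]. We reprove it using the Cramér–Rao form of Cauchy–Schwarz, applied to an indicator. Anari [1] likewise obtains strong concavity by adding a Shannon term to the Bethe objective. Bounding an error by a residual is standard for strongly monotone problems [9], and the variance in Lemma 1 is Hoeffding's [6].

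McCullagh [8] and Roos [10] give approximations for permanents of nearly constant matrices. Koehler and Leung [7] give a heuristic quadratic expansion of the Bethe permanent at the uniform point. Our contribution is the shorter route to the marginal estimates through (2) and (4), together with the explicit constants.

## 7. Limitations

The constants are not optimized. For $s^2>1/(2n)$, Theorem 3 follows from boundedness alone, so removing the radius does not explain the fidelity measured in [2] at the deployed temperature. Our intermediate bound on $\|R(S)-U-S/m\|$ is weaker for large $n$ than the corresponding bound in [2], although the final estimate (5) is stronger at every width. The Sinkhorn–permanent decomposition of [2] is independent of the accuracy theorem and already has a very short proof. Appendix C records it with no claim of novelty.

## Appendix A. Proofs

**Gibbs remainder (Lemma 1).** Zero row and column sums give $\mathbb EX=0$ and $\sum_{k\ne i,\,\ell\ne j}S_{k\ell}=S_{ij}$. Hence

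$$\mathbb E[XP_{ij}]=\frac{S_{ij}}n+\frac1{nm}\sum_{k\ne i,\,\ell\ne j}S_{k\ell}=\frac{S_{ij}}m.$$

Pairing with $S$ gives $\mathbb EX^2=s^2/m$. By the definition of $M=M(S)$ and $e^X=1+X+w$,

$$0=\mathbb E[e^X(P-M)]=U-M+S/m+\mathbb E[w(P-M)].\qquad\blacksquare$$

**Residual bound (Lemma 2).** Let $p$ be a positive probability vector, let $\sum_kv_k=0$, and put $q=\sum_kv_k^2/p_k$. Cauchy–Schwarz gives

$$v_j^2=\Big(\sum_k(\delta_{jk}-p_j)v_k\Big)^2\le q\sum_kp_k(\delta_{jk}-p_j)^2=q\,p_j(1-p_j).$$

Dividing by $1-p_j$ and summing over $j$, we obtain

$$\sum_j\frac{v_j^2}{1-p_j}\le q.\tag{8}$$

Also $q\ge\|v\|_1^2\ge2\|v\|_2^2$, by Cauchy–Schwarz and $|v_j|\le\|v\|_1/2$. Apply these bounds to each row of a positive $B\in\mathcal B_n$ and a tangent $D$. Since $1-1/a=1/n$,

$$-\nabla^2H(B)[D,D]=\sum_{ij}\Big(\frac{D_{ij}^2}{B_{ij}}-\frac1a\,\frac{D_{ij}^2}{1-B_{ij}}\Big)\ge\frac2n\|D\|^2.$$

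By continuity $H$ is strongly concave on all of $\mathcal B_n$, so $R(S)$ is unique.

Now take $B=U+Y/m$, which is positive by (1), and $D=R(S)-B$. The function

$$f(t)=\langle S,B+tD\rangle+H(B+tD)$$

is concave on $[0,1]$, smooth on $[0,1)$, and largest at $t=1$. Thus for $0\le t<1$,

$$0\le f'(t)\le f'(0)-\frac{2t}n\|D\|^2.$$

By (3), $f'(0)=\langle\Pi(S-\psi(Y)),D\rangle\le\|\Pi(S-\psi(Y))\|\,\|D\|$. Letting $t\to1$ proves (4). ∎

**Accuracy (Theorem 3).** *Marginals.* If $s^2>1/(2n)$, then (5) follows from the diameter bound in (1). Otherwise $s\le1/2$ and $|X|\le\sqrt n\,s\le1$. Then $0\le w\le X^2$, and Lemma 1 gives

$$\|M(S)-U-S/m\|\le\sqrt{2n}\,s^2/m\le2s^2.\tag{9}$$

Each entry $y$ of $S$ satisfies $|ay|\le s\le1/2$. Since $|\log(1+x)-x|\le x^2$ for $|x|\le1/2$,

$$|\psi(y)-y|\le(a+m^{-2})\,ay^2\le3s|y|.$$

Lemma 2 with $Y=S$ now gives $\|R(S)-U-S/m\|\le\frac32ns^2$. Adding (9) proves (5), because $2+\frac32n\le4n\le(2n)^{3/2}$.

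*Odd parts.* Write $\psi(y)=y-\kappa y^2+O(|y|^3)$ and use the corrected trial point $Y=S+\kappa\Pi(S\circ S)$. Then

$$\Pi\psi(Y)=Y-\kappa\Pi(S\circ S)+O(s^3)=S+O(s^3),$$

so Lemma 2 gives

$$R(S)=U+S/m+(\kappa/m)\Pi(S\circ S)+O(s^3).$$

Substituting $w=X^2/2+O(s^3)$ and $M(S)=U+O(s)$ into the right side of (2) gives

$$M(S)=U+S/m+\tfrac12\mathbb E[X^2(P-U)]+O(s^3).$$

Both quadratic terms are even in $S$. Hence $A_M(S)$ and $A_R(S)$ both equal $S/m+O(s^3)$, which proves (6) near zero.

*Normalization.* For $A\ne0$ we have

$$N(A)-N(A')=\frac{n(A-A')+(\|A'\|-\|A\|)N(A')}{\|A\|},$$

and therefore

$$\|N(A)-N(A')\|\le\frac{2n\|A-A'\|}{\|A\|}.\tag{10}$$

Since $\|A_M(S)\|\ge s/(2m)$ for small $s$, this proves (7) near zero, the case $S=0$ being trivial. Finally, the left sides of (6) and (7) never exceed $\sqrt{2n}$ and $2n$. Enlarging the constants extends both bounds to all $S$. ∎

**Matching coefficient (Proposition 4).** The coordinate curvature of $-H_\gamma$ is $1/b+\gamma/(1-b)$. By (8), $H_\gamma$ is concave on $\mathcal B_n$ for every $\gamma\ge-1$. At $b=1/n$ the curvature equals $\lambda>0$. Choose $0<\delta<1/(4n)$ so that it is at least $\lambda/2$ when $|b-1/n|\le2\delta$.

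For $s\le\lambda\delta$ take $B=U+S/\lambda$, whose residual $\Pi(S+\nabla H_\gamma(B))$ is $O(s^2)$. Put $D=R_\gamma(S)-B$ for any maximizer, and define $f$ as in Lemma 2 with $H_\gamma$ in place of $H$. By (1), $\|B+tD-U\|\le2\delta$ for $0\le t\le t_0=\delta/\sqrt{2n}$. Hence

$$0\le f'(t_0)\le O(s^2)\|D\|-\tfrac12t_0\lambda\|D\|^2,$$

so $\|D\|=O(s^2)$. By (9) the derivatives of $R_\gamma$ and $M$ agree exactly when $\lambda=m$, that is, when $\gamma=-m/n$. ∎

## Appendix B. Explicit constants for the signed map

**Proposition 5 (Numerical constants)** *Theorem 3 holds with $C_n=4n^2$ and $C_n'=18n^3$.*

**Proof** At $n=2$, a point of $\mathcal B_2$ mixes the two permutations with weights $p$ and $1-p$, and $H=-p\log p-(1-p)\log(1-p)$. The maximizing weights are the Gibbs weights, so $R=M$. For $s^2>1/(2n)$, the trivial bounds $\sqrt{2n}$ and $2n$ imply the claim. Assume therefore that $n\ge3$ and $0<s^2\le1/(2n)$.

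*Exact map.* By (2),

$$M-U-S/m-\tfrac12\mathbb E[X^2(P-U)]=\mathbb E[(w-X^2/2)(P-U)]-(\mathbb Ew)(M-U).$$

Here $\|P-U\|=\sqrt m$, so $|X|\le\sqrt m\,s\le1$ and $|w-X^2/2|\le|X|^3/4$. As $\mathbb EX^2=s^2/m$, the first term on the right has norm at most $s^3/4$. By (9), $\|M-U\|\le2s/m$, so the second has norm at most $2s^3/m^2\le s^3/2$. Taking odd parts gives

$$\|A_M(S)-S/m\|\le s^3.\tag{11}$$

*Fractional map.* We have $a\le3/2$ and $\kappa=a(a+m^{-2})/2\le a$. By (1), $\kappa\|V\circ W\|\le\|V\|\|W\|$ for tangent $V$. Thus $Q=\kappa\Pi(S\circ S)$ and $Y=S+Q$ satisfy

$$\|Q\|\le s^2,\qquad\|Y\|\le\tfrac32s<\tfrac23.$$

Put $\varepsilon(y)=\psi(y)-y+\kappa y^2$. For $|x|\le2/3$, the logarithmic series gives $|\log(1+x)-x+x^2/2|\le|x|^3$. Together with (1), this yields

$$\|\varepsilon(Y)\|\le(a+m^{-3})\|Y\|^3\le\tfrac{13}8\cdot\tfrac{27}8s^3\le\tfrac{11}2s^3.$$

The residual is

$$\Pi(S-\psi(Y))=\Pi\big[\kappa(Y+S)\circ Q-\varepsilon(Y)\big],$$

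whose norm is at most $\frac52s^3+\frac{11}2s^3=8s^3$. Since $Q$ is even in $S$, Lemma 2 at $\pm S$ gives

$$\|A_R(S)-S/m\|\le4ns^3.\tag{12}$$

Equations (11) and (12) bound the odd error by $(4n+1)s^3\le4n^2s^3$. Also $\|A_M(S)\|\ge s/m-s^3\ge s/(2n)$. By (10), the normalized error is at most $4n^2(4n+1)s^2\le18n^3s^2$. ∎

## Appendix C. The companion decomposition

For a positive matrix $A$, let $\operatorname{cap}(A)=\inf_{x>0}\prod_i(Ax)_i/\prod_jx_j$. The following is Theorem 2 of [2] at unit temperature. Replacing $G$ by $G/\tau$ gives the general case.

**Proposition 6 (Permanent and entropic value)** *Let $G\in\mathbb R^{n\times n}$, and let $B$ maximize $\langle G,B\rangle+H_0(B)$ over $\mathcal B_n$, with value $F$. Then*

$$\operatorname{per}(e^G)=e^F\operatorname{per}(B),\qquad\operatorname{cap}(e^G)=e^F.$$

**Proof** The matrix $B$ is positive, since otherwise moving toward $U$ would increase the objective with infinite initial slope. Stationarity gives $G_{ij}=\log B_{ij}+u_i+v_j$ for some vectors $u,v$. Pairing with $B$ shows that $\sum_iu_i+\sum_jv_j=F$. Each permutation monomial of $e^G$ is therefore $e^F$ times the corresponding monomial of $B$, which proves the first identity.

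The substitution $z_j=e^{v_j}x_j$ gives $\operatorname{cap}(e^G)=e^F\operatorname{cap}(B)$. Weighted AM–GM gives $\prod_i(Bz)_i\ge\prod_{ij}z_j^{B_{ij}}=\prod_jz_j$, with equality at $z=\mathbf 1$. Hence $\operatorname{cap}(B)=1$. ∎

The permanent of $B$ is at most the product of its row sums, which is $1$. The Egorychev–Falikman theorem [4, 5] states that $\operatorname{per}(B)\ge n!/n^n$ on $\mathcal B_n$. As in [2], these give $\log(n!/n^n)\le\log\operatorname{per}(e^G)-F\le0$.
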